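# Measuring the empirical fat-shattering dimension by volume: approximation algorithms and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical fat-shattering dimension controls data-dependent margin bounds, but its definition involves all subsets of the sample and all their labelings. We show that for every closed, bounded, convex class it is determined by volume. If a subsample $S$ maximizes the volume of the trace of the class on $S$, divided by $(2\gamma)^{|S|}$, then $|S|$ equals the dimension up to a factor $1-\epsilon$ and a change of scale by a factor $12/\epsilon^2$. When the trace is a zonoid a local maximum suffices, which gives a randomized polynomial-time algorithm using a linear optimization oracle. For kernel classes we identify the dimension, up to a factor of two and rounding, with the largest effective dimension of a reweighted sample. Finally, we classify linear classes with an $L_q$ weight constraint. For fixed $2\le q<\infty$ the dimension can be approximated within a constant factor at the given scale. For $q=\infty$ this is NP-hard, but becomes possible if the scale may change by a constant factor. For $1\le q<2$ even the relaxed problem is hard, assuming the Small-Set Expansion Hypothesis.

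**Keywords:** classification, margin-based bounds, fat-shattering dimension, kernel methods, zonoids, hardness of approximation

## 1. Introduction

A data-dependent error bound can be used to select a model only if the complexity appearing in it can be evaluated. In this paper we study when this is possible for the empirical fat-shattering dimension.

Let $\mathcal F$ be a class of real functions on $\mathcal X$, and fix $x_1^n\in\mathcal X^n$. An index set $S\subset[n]=\{1,\dots,n\}$ is *$\gamma$-shattered* if there are levels $r_i$ such that every $\sigma\in\{-1,1\}^S$ admits an $f\in\mathcal F$ with
$$\sigma_i(f(x_i)-r_i)\ge\gamma\qquad\text{for all } i\in S .$$
The empirical fat-shattering dimension
$$d(\gamma)=\mathrm{fat}_{\mathcal F,x_1^n}(\gamma)$$
is the largest size of such a set. Antos, Kégl, Linder, and Lugosi (2002) proved that, for an i.i.d. sample, with probability greater than $1-\delta$, all $f\in\mathcal F$ satisfy
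$$L(f)\le \widehat L_n^\gamma(f)+\sqrt{\frac1n\Big(9d+12.5\ln\frac8\delta\Big)\ln\Big(\frac{32en}{d}\Big)\ln(128n)},\qquad d=d(\gamma/8). \tag{1}$$
Here $L(f)$ is the probability of error and $\widehat L_n^\gamma(f)$ is the fraction of the sample with margin below $\gamma$. They computed $d(\gamma)$ for a one-dimensional class of sigmoid networks by dynamic programming. In higher dimensions they treated Lipschitz functions, for which $d(\gamma)$ is a packing number, as a substitute for support vector machines and networks with constrained weights.

For these latter classes shattering is not a property of pairs of points. Even testing one set involves exponentially many labelings. Our main observation is that, for convex classes, the labelings can be replaced by a single number, the volume of the trace of the class. This turns the problem into the maximization of a set function. For a large family of classes, including kernel machines, the maximization may in turn be replaced by local search. The resulting guarantees hold for every sample, and their constants depend neither on $n$ nor on the dimension of the data.

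Most earlier estimates concern the worst-case dimension or special distributions. The worst-case dimension gives uniform convergence at the optimal rate and scale (Alon et al., 2026). For linear classes it was studied by Gurvits (2001), Mendelson and Schechtman (2004), and Ashlagi et al. (2026). For kernel classes, Belkin (2018) derived upper bounds from approximation theory, and Takhanov (2026) estimates the related Kolmogorov widths from data. Sabato, Srebro, and Tishby (2013) introduced a spectral "margin-adapted dimension" and proved corresponding lower bounds for distributions with independent sub-Gaussian features. The VC dimension of a general class is known to be hard to approximate (Mossel and Umans, 2002; Manurangsi, 2023). We know of no earlier constant-factor algorithm for the empirical fat-shattering dimension of kernel or $L_q$-constrained classes on arbitrary data.

On the geometric side, the closest work is that of Vershynin (2005) and Rudelson and Vershynin (2006), who use volume and entropy to find cubes in coordinate projections. We compare our results with theirs after Theorem 1.

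Section 2 gives the characterization by volume, and Section 3 gives the algorithm. Section 4 contains sharper results for kernel classes. In Section 5 we classify the $L_q$ constraints. All proofs are collected in Section 6.

## 2. Measuring the dimension by volume

The trace of $\mathcal F$ on the sample is
$$K=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}\subset\mathbb R^n .$$
Throughout the paper $K$ is assumed to be nonempty, compact and convex. For $S\subset[n]$, let $K_S\subset\mathbb R^S$ be the coordinate projection of $K$. Let $V(S)$ be its $|S|$-dimensional volume, with $V(\emptyset)=1$, and define
$$\Psi_\gamma(S)=\frac{V(S)}{(2\gamma)^{|S|}} .$$

**Theorem 1** *Let $K$ be compact and convex, let $\gamma>0$, and let $S$ be any maximizer of $\Psi_\gamma$ over the subsets of $[n]$. Then for every $0<\epsilon<1$,*
$$(1-\epsilon)\,d\Big(\frac{12\gamma}{\epsilon^2}\Big)\;\le\;|S|\;\le\;\frac1{1-\epsilon}\,d\Big(\frac{\epsilon^2\gamma}{12}\Big).$$

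The theorem requires no symmetry. Neither $n$ nor the range of the functions enters the inequalities, even through a logarithm.

**Remark.** The dimension is measured by the size of the maximizer. The value of the maximum measures its integral over scales. Indeed, $\ln\max_S\Psi_\gamma(S)$ is piecewise linear in $\ln\gamma$ with slope $-|S|$, and it vanishes for large $\gamma$. Taking $\epsilon=1/2$ gives
$$\frac12\int_{48\gamma}^\infty d(t)\,\frac{dt}t\;\le\;\ln\max_S\Psi_\gamma(S)\;\le\;2\int_{\gamma/48}^\infty d(t)\,\frac{dt}t .$$

**Remark.** The second inequality of Theorem 1 is close to results of Vershynin (2005), who obtains cubes from ratios of volumes of coordinate projections. Our proof uses only the fact that deleting a *single* point does not increase $\Psi_\gamma$, a condition that can be checked efficiently. The first inequality goes in the opposite direction, which is the one needed for a valid error bound.

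## 3. A local search algorithm

A *zonotope* is a finite Minkowski sum of segments, and a *zonoid* is a Hausdorff limit of zonotopes. Linear images and sums of zonoids are zonoids, and so is the unit ball of $\ell_q^N$ for $2\le q\le\infty$ (Bolker, 1969). Thus $K$ is a zonoid, for every sample, in each of the following cases:

- $\mathcal F$ is a ball in a reproducing kernel Hilbert space;
- $\mathcal F$ consists of sums $f_1+\dots+f_m$, where each $f_j$ ranges over its own kernel ball;
- $\mathcal F$ consists of linear combinations $\sum_jw_jh_j$ of finitely many fixed base functions, with $\|w\|_q\le1$ for some $2\le q\le\infty$.

Translating $K$ changes neither $d$ nor $V$, so we take zonoids to be centered at the origin. We assume access to a *linear optimization oracle*, which evaluates
$$h(a)=\sup_{f\in\mathcal F}\sum_{i=1}^na_if(x_i)$$
to any requested precision. Write $R=\max_i\sup_f|f(x_i)|$. The algorithm is shown in Figure 1.

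```
FatVolume(K, γ, ε)

1  τ ← ε²γ/48;  replace K by K + [−τ, τ]^n
2  S ← ∅
3  loop
4      estimate Ψ_γ within a factor 2^(1/8) at S and at the n sets
         obtained from S by adding or deleting one index
5      if the estimate at one of these sets T is at least
         √2 times the estimate at S then S ← T
6      else return |S|
```

Figure 1: Local search for the empirical fat-shattering dimension. Line 4 uses the volume algorithm of Dyer, Frieze, and Kannan (1991).

**Theorem 2** *Suppose that $K$ is a zonoid centered at the origin and given by a linear optimization oracle. Let $\gamma>0$ and $0<\epsilon,\delta<1$ be rational. With probability at least $1-\delta$,* FatVolume *returns a number $k$ satisfying*
$$(1-\epsilon)\,d\Big(\frac{48\gamma}{\epsilon^2}\Big)\;\le\;k\;\le\;\frac1{1-\epsilon}\,d\Big(\frac{\epsilon^2\gamma}{48}\Big),$$
*in oracle time polynomial in $n$, $\ln(2+R)$, and the bit lengths of $\gamma,\epsilon,\delta$.*

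**Remark.** Local maximization of determinants is a familiar tool in rank-revealing factorizations (Gu and Eisenstat, 1996). Theorem 2 shows that its analogue for zonoids reveals the fat-shattering dimension. Because of the volume computations and the large constants, we regard it as a result on complexity rather than as a practical procedure.

## 4. Kernel classes

For kernel classes there is a deterministic method with small constants. Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space, and let $G$ be the Gram matrix of the sample. For a probability vector $\pi$ on $[n]$, let $\lambda_j(\pi)$ be the eigenvalues of the matrix $(\sqrt{\pi_i\pi_l}\,G_{il})_{i,l}$. Define
$$D(\gamma)=\max_\pi\sum_j\frac{\lambda_j(\pi)}{\lambda_j(\pi)+\gamma^2}. \tag{2}$$
The sum is the effective dimension of ridge regression (Zhang, 2005), for the design $\pi$ and regularization parameter $\gamma^2$.

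**Theorem 3** *For the unit ball of any reproducing kernel Hilbert space, any sample, and any $\gamma>0$,*
$$\Big\lfloor\frac{D(\gamma)+1}2\Big\rfloor\le d(\gamma)\le2D(\gamma).$$

Both sides are at the same scale $\gamma$. The upper bound is attained by $n$ orthonormal feature vectors with $\gamma^2=1/n$. Taking the supremum over samples gives the same formula for the worst-case dimension on any domain, with $\pi$ ranging over all finitely supported distributions.

The function maximized in (2) is concave. This leads to a constant-factor approximation, and the constant cannot be made arbitrarily close to one.

**Theorem 4** *For kernel classes with rational $G$ and $\gamma$, an integer $\widehat d$ with*
$$d(\gamma)\le\widehat d\le4d(\gamma)+2$$
*can be computed in deterministic polynomial time. There is a constant $c>1$ such that approximating $d(\gamma)$ within a factor $c$ is NP-hard.*

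**Remark.** It follows that, for kernel machines and $d\ge1$, the deviation term in (1) can be bounded in polynomial time with the loss of only an absolute constant. Error bounds in terms of eigenvalues were known before; see Sabato et al. (2013), whose dimension is comparable to the sum in (2) for a fixed distribution. Theorem 3 relates the two approaches: the empirical fat-shattering dimension is the spectral dimension of the least favorable reweighting of the sample.

## 5. Linear classes with an $L_q$ constraint

Let $x_1,\dots,x_n\in\mathbb Q^N$, where $N$ is part of the input, and consider
$$\mathcal F_q=\{x\mapsto\langle w,x\rangle:\|w\|_q\le1\}.$$
If the coordinates of $x$ are the outputs of base functions, then $q=1$ corresponds to voting methods and $q=2$ to weight decay. The exponent $q$ is fixed, and is either rational or infinite.

**Theorem 5** *Consider the class $\mathcal F_q$ and a rational $\gamma>0$.*

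*(a) If $2\le q<\infty$, a randomized polynomial-time algorithm returns, with high probability, a number $\widehat d$ with*
$$d(\gamma)\le\widehat d\le C_q\,(d(\gamma)+1),$$
*where $C_q$ depends only on $q$.*

*(b) If $q=\infty$, it is NP-hard to approximate $d(\gamma)$ within a factor $n^{1-\eta}$, for every $\eta>0$. However, for an absolute constant $C$, a randomized polynomial-time algorithm returns, with high probability, a number $\widehat d$ with*
$$\frac1C\,d(C\gamma)\le\widehat d\le C\,\big(d(\gamma/C)+1\big). \tag{3}$$

*(c) If $1\le q<2$ and the Small-Set Expansion Hypothesis holds, then for every constant $C\ge1$ it is NP-hard, under Turing reductions, to compute a number satisfying (3).*

The hypothesis in (c) is due to Raghavendra and Steurer (2010) and is stated in the proof. No other result in the paper depends on it. Under this hypothesis, and unless $\mathrm{NP}\subset\mathrm{BPP}$, the problem (3) is tractable for exactly those $q$ for which the $\ell_q$ balls of all dimensions are zonoids.

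## 6. Proofs

We first record the standard geometric form of shattering (compare Mendelson and Schechtman, 2004).

**Lemma 6** *A set $S$ is $\gamma$-shattered if and only if $K_S$ contains a translate of $[-\gamma,\gamma]^S$. If $K=-K$, this holds if and only if $h(a)\ge\gamma\|a\|_1$ for all $a$ supported on $S$.*

**Proof.** Suppose $S$ is shattered with levels $r$. Given $a\in\mathbb R^S$, take $\sigma$ to be its sign vector. This shows that the support function of $K_S-r$ is at least $\gamma\|a\|_1$, which is the support function of the cube. Hence $K_S-r$ contains the cube. The converse is immediate. If $K=-K$, the cube may be averaged with its reflection, and so may be centered at the origin. □

We also use two facts about volume. Let $B\subset\mathbb R^I$ be compact and convex. For $J\subset I$, let $Q_J$ be the cube $[-1/2,1/2]^J$, with the other coordinates set to zero. Adding a segment of length $t$ in direction $j$ increases the volume of $B$ by $t\,\mathrm{vol}(B_{I\setminus\{j\}})$. By induction,
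$$\mathrm{vol}(B+tQ_J)=\sum_{U\subset J}t^{|U|}\,\mathrm{vol}(B_{I\setminus U}). \tag{4}$$
Second, for compact convex $B$ and $B'$, the Brunn–Minkowski inequality shows that $\psi(t)=\mathrm{vol}(B+tB')$ is log-concave on $[0,\infty)$. Any log-concave polynomial $\psi$ on $[0,\infty)$ with $\psi(0)>0$ satisfies
$$\psi(t)\le\psi(0)\exp\big(t\,\psi'(0)/\psi(0)\big). \tag{5}$$

### Proof of Theorem 1

The two steps are stated under hypotheses weaker than global maximality, since they are used again for Theorem 2. In both we write $k=|S|$.

**Step 1** *If $V(S)>0$ and $V(S\setminus\{i\})\le V(S)/(2\gamma)$ for all $i\in S$, then $d(\epsilon^2\gamma/12)\ge(1-\epsilon)k$.*

**Proof.** We may assume $k\ge1$. Put $t=\epsilon\gamma/3$. By (4) and (5),
$$\mathrm{vol}(K_S+tQ_S)\le V(S)\,e^{kt/(2\gamma)}=V(S)\,e^{\epsilon k/6}.$$
Let $r=\lceil2/\epsilon\rceil$ and $\beta=\epsilon^2\gamma/6$, and consider the grid $\Lambda=\beta\{0,\dots,r-1\}^S$. It lies in $[0,t]^S$. We have
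$$\int_{\mathbb R^S}\big|\{y\in\Lambda:z+y\in K_S\}\big|\,dz=r^kV(S),$$
and the integrand vanishes outside a translate of $K_S+tQ_S$. Hence, for some $z$, the set
$$A=\{u\in\{0,\dots,r-1\}^S:z+\beta u\in K_S\}$$
has at least $r^ke^{-\epsilon k/6}$ elements.

Let $m$ be the pseudo-dimension of $A$. This is the largest number of coordinates on which, for suitable integer thresholds $c_i$, the elements of $A$ realize all patterns of the alternatives $u_i\ge c_i$ and $u_i\le c_i-1$. Such coordinates are $\beta/2$-shattered by $\mathcal F$, so $m\le d(\epsilon^2\gamma/12)$.

The generalized Sauer lemma of Haussler and Long (1995) states that $|A|\le\sum_{i\le m}\binom ki(r-1)^i$. Thus, if $Z$ is binomial with parameters $k$ and $1/r$,
$$e^{-\epsilon k/6}\le\mathbf P\{Z\ge k-m\}\le2^{-(k-m)}\,\mathbf E\,2^Z\le2^{-(k-m)}e^{\epsilon k/2}.$$
Therefore $k-m\le2\epsilon k/(3\ln2)\le\epsilon k$.

**Step 2** *Suppose that $V(S)>0$ and that, for all $J\subset[n]\setminus S$ and $s>0$,*
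$$g_J(s):=\sum_{U\subset J}s^{|U|}\,V(S\cup U)\le V(S)\,e^{2\gamma s|J|}. \tag{6}$$
*Then $k\ge(1-\epsilon)\,d(12\gamma/\epsilon^2)$.*

**Proof.** Put $\gamma'=12\gamma/\epsilon^2$, and let $T$ be a $\gamma'$-shattered set of size $m\ge1$. After translating $K$, Lemma 6 gives $K_T\supset2\gamma'Q_T$. Set
$$I=S\cup T,\qquad J=T\setminus S,\qquad t=\frac{12\gamma}\epsilon,\qquad B=K_I+tQ_J,\qquad\rho=\frac1{1+\epsilon/2}.$$
Since $t/(2\gamma')=\epsilon/2$, we have $B_T\subset K_T+tQ_T\subset\rho^{-1}K_T$.

Fix $\theta>0$. For each $y\in B_T$ there is a $z\in K_I$ with $z_T=\rho y$. Translation by $\theta z$ maps the fiber of $B$ above $y$ into the fiber of $B+\theta K_I$ above $(1+\theta\rho)y$. Integrating the volumes of the fibers, we obtain
$$\mathrm{vol}(B+\theta K_I)\ge(1+\theta\rho)^m\,\mathrm{vol}(B). \tag{7}$$
(If $I=T$, the fibers are points and have volume one.) On the other hand, $B+\theta K_I=(1+\theta)K_I+tQ_J$, so (4) gives
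$$\mathrm{vol}(B+\theta K_I)=t^{|J|}(1+\theta)^k\,g_J\Big(\frac{1+\theta}t\Big).$$
The two sides of (7) are equal and positive at $\theta=0$. Comparing their logarithmic derivatives there, with $s=1/t$, yields
$$k+\frac{s\,g_J'(s)}{g_J(s)}\ge\rho m\ge\Big(1-\frac\epsilon2\Big)m. \tag{8}$$

The coefficients of $g_J$ are nonnegative. Hence $u\mapsto\ln g_J(e^u)$ is convex, and $g_J(s)\ge V(S)$. Together with (6), this gives
$$\frac{s\,g_J'(s)}{g_J(s)}\le\ln\frac{g_J(es)}{g_J(s)}\le2e\gamma sm=\frac{e\,\epsilon m}6\le\frac{\epsilon m}2 .$$
Substituting in (8) proves the claim.

Now let $S$ maximize $\Psi_\gamma$. Then $\Psi_\gamma(S)\ge\Psi_\gamma(\emptyset)=1$, so $V(S)>0$, and the hypothesis of Step 1 holds. Also $V(S\cup U)\le(2\gamma)^{|U|}V(S)$ for $U$ disjoint from $S$. Thus $g_J(s)\le V(S)(1+2\gamma s)^{|J|}$, which implies (6). □

### Proof of Theorem 2

**Step 1** *If $K$ is a zonoid, $V(S)>0$, and $J\subset[n]\setminus S$, then for all $s>0$,*
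$$g_J(s)\le V(S)\exp\Big(s\sum_{j\in J}\frac{V(S\cup\{j\})}{V(S)}\Big).$$

**Proof.** By (5), it suffices to show that $g_J$ is log-concave. This property is preserved by Hausdorff limits of $K$, and $g_J$ is invariant under translation. So we may assume $K=A[0,1]^N$ for a matrix $A$ with rows $a_1,\dots,a_n\in\mathbb R^N$.

The volume of a zonotope in $\mathbb R^m$ is the sum of the absolute determinants of all $m$-element subfamilies of its generators (Shephard, 1974). Applied to $K_T$, this gives
$$V(T)=\sum_{E\subset[N],\,|E|=|T|}|\det A_{T,E}| .$$
Applied in $\mathbb R^N$ to the coordinate vectors together with the vectors $t_ia_i$, where $t_i\ge0$, it gives
$$\mathrm{vol}\Big([0,1]^N+\sum_{i=1}^nt_i[0,a_i]\Big)=\sum_{T\subset[n]}V(T)\prod_{i\in T}t_i .$$
Take $t_i=\lambda$ on $S$, $t_i=s$ on $J$, and $t_i=0$ elsewhere. The left-hand side is log-concave in $s$. The right-hand side, divided by $\lambda^{|S|}$, tends to $g_J(s)$ as $\lambda\to\infty$. Hence $g_J$ is log-concave.

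The exchange of rows and columns used here is the classical duality for projections of cubes (McMullen, 1984). Related inequalities for zonoids appear in Soprunov and Zvavitch (2016).

**Step 2** *With probability at least $1-\delta$, the algorithm stops in polynomial time at a set where no single addition or deletion multiplies $\Psi_\gamma$ by more than $2$.*

**Proof.** The enlarged body $K'=K+[-\tau,\tau]^n$ is a zonoid with support function $h(a)+\tau\|a\|_1$. Each of its coordinate projections lies between the Euclidean balls of radii $\tau$ and $\sqrt n(R+\tau)$. For such a body, evaluation of the support function yields a weak membership oracle in oracle-polynomial time (Grötschel, Lovász, and Schrijver, 1988, Chapter 4). The volume can then be estimated within a factor $2^{1/8}$ in randomized polynomial time, with cost logarithmic in the inverse failure probability (Dyer et al., 1991).

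Suppose all estimates are accurate. Then each accepted move multiplies $\Psi_\gamma$ by at least $2^{1/4}$. Since $\Psi_\gamma$ starts at $1$ and never exceeds $(1+R/\gamma)^n$, there are at most $4n\log_2(1+R/\gamma)$ moves. At termination no move gains more than a factor $2^{3/4}$. A union bound over this many rounds of estimates proves the claim.

Let $S$ be the final set, and let $V'$ and $d'$ refer to $K'$. Then
$$V'(S\cup\{j\})\le4\gamma V'(S)\quad(j\notin S),\qquad V'(S\setminus\{i\})\le V'(S)/\gamma\quad(i\in S).$$
By Step 1, condition (6) holds for $K'$ with $2\gamma$ in place of $\gamma$. The two steps of the proof of Theorem 1 therefore give
$$(1-\epsilon)\,d'(24\gamma/\epsilon^2)\le|S|\le\frac{d'(\epsilon^2\gamma/24)}{1-\epsilon}.$$
Finally $d'\ge d$, while Lemma 6 gives $d'(\epsilon^2\gamma/24)=d'(2\tau)=d(\tau)$. □

### Proof of Theorem 3

Let $\phi_1,\dots,\phi_n\in\mathbb R^n$ be vectors with Gram matrix $G$, and let $G_S$ be the principal submatrix indexed by $S$. The set $K_S$ is the image of the unit ball under $G_S^{1/2}$. By Lemma 6, a nonempty $S$ is $\gamma$-shattered if and only if $G_S$ is invertible and
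$$\max_{\sigma\in\{-1,1\}^S}\sigma^\top G_S^{-1}\sigma\le\gamma^{-2}. \tag{9}$$
This criterion also appears in Sabato et al. (2013).

**Step 1** *$d(\gamma)\le2D(\gamma)$.*

**Proof.** Let $S$ be shattered, with $|S|=k\ge1$, and let $\mu_1,\dots,\mu_k$ be the eigenvalues of $G_S$. Averaging over $\sigma$ in (9) gives $\sum_j1/\mu_j\le\gamma^{-2}$. Take $\pi$ uniform on $S$. By the Cauchy–Schwarz inequality,
$$D(\gamma)\ge\sum_{j=1}^k\frac1{1+\gamma^2k/\mu_j}\ge\frac{k^2}{k+\gamma^2k\sum_j1/\mu_j}\ge\frac k2 .$$

The lower bound is a weighted form of restricted invertibility (Bourgain and Tzafriri, 1987). We follow the method of Marcus, Spielman, and Srivastava (2022). The next step is their barrier estimate, and we include its proof. Put $\theta=\gamma^2$. Call $b$ a *barrier* for a real-rooted polynomial with roots $r_1,\dots,r_k$ if $b<\min_ir_i$ and $\sum_i1/(r_i-b)\le1/\theta$. In that case every root is at least $b+\theta$.

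**Step 2** *If $b$ is a barrier for $P$ and $\lambda>0$, then $b+\lambda\theta/(\lambda+\theta)$ is a barrier for the real-rooted polynomial $P-\lambda P'$.*

**Proof.** That $P-\lambda P'$ is real-rooted is classical. Write $\Phi(x)=\sum_i1/(r_i-x)$, $\alpha=\lambda\theta/(\lambda+\theta)$ and $b'=b+\alpha$. Since $\alpha<\theta$, we have $b'<\min_ir_i$. The polynomial $P-\lambda P'=P\,(1+\lambda\Phi)$ therefore has no root in $(-\infty,b']$. Its sum of reciprocal distances to the roots is $\Phi-\Phi'/(1/\lambda+\Phi)$.

Let $\Delta=\Phi(b')-\Phi(b)$. Since $1/\lambda+\Phi(b')\le1/\alpha+\Delta$, it suffices to show that $\Delta(1/\alpha+\Delta)\le\Phi'(b')$. Put $u_i=1/(r_i-b)$ and $v_i=1/(r_i-b')$, so that $v_i-u_i=\alpha u_iv_i$. By the Cauchy–Schwarz inequality and $\alpha\sum_iu_i\le1$,
$$\Delta^2=\alpha^2\Big(\sum_iu_iv_i\Big)^2\le\alpha\sum_iu_iv_i^2=\sum_iv_i(v_i-u_i)=\Phi'(b')-\frac\Delta\alpha .$$

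**Step 3** *If $1\le k\le(D(\gamma)+1)/2$, then some set of size $k$ is $\gamma$-shattered.*

**Proof.** We use the following consequence of the theory of interlacing families (Marcus, Spielman, and Srivastava, 2015, 2022). Let $Y_1,\dots,Y_k$ be independent, finitely supported random vectors in $\mathbb R^n$, with $k\le n$. Then $\mathbf E\det(xI-\sum_jY_jY_j^\top)$ is real-rooted. Moreover, with positive probability the $k$th largest eigenvalue of $\sum_jY_jY_j^\top$ is at least the $k$th largest root of this polynomial.

Let $\pi$ attain the maximum in (2), and let each $Y_j$ equal $\phi_i$ with probability $\pi_i$. The matrix $\mathbf EY_1Y_1^\top$ has eigenvalues $\lambda_l=\lambda_l(\pi)$. Let $H$ be the Gram matrix of $Y_1,\dots,Y_k$. By the Cauchy–Binet formula, a principal minor of $H$ of order $j$ has expectation $j!\,e_j(\lambda_1,\dots,\lambda_n)$, where $e_j$ is the elementary symmetric polynomial. Hence
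$$\mathbf E\det(xI-H)=\sum_{j=0}^k(-1)^je_j(\lambda)\frac{k!}{(k-j)!}\,x^{k-j}=\prod_l\Big(1-\lambda_l\frac d{dx}\Big)x^k .$$
The point $-k\theta$ is a barrier for $x^k$. By Step 2, $\theta(D(\gamma)-k)$ is a barrier for the polynomial above. All its roots are therefore at least $\theta(D(\gamma)-k+1)\ge\theta k$.

The characteristic polynomials of $H$ and $\sum_jY_jY_j^\top$ differ only by a power of $x$. Thus some outcome has $\lambda_{\min}(H)\ge\gamma^2k$. Its $k$ indices are distinct, since $H$ is invertible, and they satisfy (9). □

### Proof of Theorem 4

The sum in (2) equals
$$n-\gamma^2\,\mathrm{tr}\Big(\gamma^2I+\sum_i\pi_i\phi_i\phi_i^\top\Big)^{-1}=n-\gamma^2\,\mathrm{tr}\big(\gamma^2I+G\,\mathrm{diag}(\pi)\big)^{-1}.$$
The first form shows that it is concave in $\pi$, with partial derivatives bounded by $\max_iG_{ii}/\gamma^2$. The second form can be evaluated exactly. The ellipsoid method therefore finds, in polynomial time, a number $\widetilde D\in[D(\gamma),D(\gamma)+1/2]$. Theorem 3 gives $d(\gamma)/2\le D(\gamma)<2d(\gamma)+1$, so $\widehat d=\lfloor2\widetilde D\rfloor$ has the required property.

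For the second statement, let $\alpha$ denote the independence number of a graph of maximum degree three. There is an $\eta>0$ such that, given the graph and an integer $k$, it is NP-hard to distinguish $\alpha\ge k$ from $\alpha\le(1-\eta)k$ (see Berman and Karpinski, 1999). Let $A$ be the adjacency matrix, and take $G=k(I+A/4)$ and $\gamma=1$. The eigenvalues of every principal submatrix of $I+A/4$ lie in $[1/4,7/4]$.

An independent set of size $k$ satisfies (9). Conversely, let $S$ be shattered and span $e$ edges, and let $\mu_j$ be the eigenvalues of $I+A_S/4$. Then $\sum_j\mu_j=|S|$ and $\sum_j(\mu_j-1)^2=e/8$. Averaging in (9) and using $1/\mu=2-\mu+(\mu-1)^2/\mu$, we get
$$k\ge\sum_j\frac1{\mu_j}\ge|S|+\frac e{14}\ge|S|+\frac{|S|-\alpha}{14}.$$
Thus $d(1)\ge k$ in the first case and $d(1)\le(1-\eta/15)k$ in the second. □

### Proof of Theorem 5

Let $1/p+1/q=1$. Then $h(a)=\|\sum_ia_ix_i\|_p$, which can be evaluated in polynomial time. For $2\le q\le\infty$, run FatVolume with $\epsilon=1/2$ at scale $\gamma/192$, and let $\widehat d$ be twice its output. By Theorem 2, with high probability,
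$$d(\gamma)\le\widehat d\le4\,d(\gamma/192^2). \tag{10}$$

**Part (a).** We claim that for every integer $m\ge1$ and every $t>0$,
$$d(t)<m\,\big(d(m^{1/q}t)+1\big). \tag{11}$$
Otherwise some $t$-shattered set splits into $m$ blocks, none of which is $m^{1/q}t$-shattered. By Lemma 6, block $j$ supports a vector $a^j$ with $\|a^j\|_1=1$ such that $y_j=\sum_ia^j_ix_i$ satisfies $\|y_j\|_p<m^{1/q}t$. Since $p\le2$, independent random signs satisfy
$$\mathbf E\Big\|\sum_j\sigma_jy_j\Big\|_p^p\le\sum_{l=1}^N\Big(\sum_jy_{j,l}^2\Big)^{p/2}\le\sum_j\|y_j\|_p^p<(mt)^p .$$
For some signs, the vector $a=\sum_j\sigma_ja^j$ thus has $\|a\|_1=m$ and $h(a)<mt$, contradicting Lemma 6.

Combining (10) with (11), for $t=\gamma/192^2$ and $m=\lceil192^{2q}\rceil$, proves (a) with $C_q=4m$.

**Part (b).** The algorithmic statement follows from (10). For hardness, take a graph on $n$ vertices, and use one coordinate for each edge and each vertex. Let $x_v$ equal $1/n$ on the edges at $v$, $1-\deg(v)/n$ on the coordinate $v$, and zero elsewhere. These are unit vectors of $\ell_1$.

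The vectors of an independent set have disjoint supports, so the set is $1$-shattered. If $u$ and $v$ are adjacent, then $\|x_u-x_v\|_1<2$, so $\{u,v\}$ is not $1$-shattered. Hence $d(1)$ is the independence number, which is NP-hard to approximate within $n^{1-\eta}$ (Håstad, 1999; Zuckerman, 2007).

**Part (c).** Now $2<p\le\infty$. Let $W$ be the normalized adjacency matrix of a regular, possibly weighted, graph on $n$ vertices. Thus $W$ is symmetric and stochastic. Write $W(S,T)=\sum_{u\in S,v\in T}W_{uv}$. The Small-Set Expansion Hypothesis states that for every $\eta>0$ there is a $\kappa>0$ such that, with $k=\kappa n$, it is NP-hard to distinguish the following cases:

- (Yes) Some set $S$ of $k$ vertices has $W(S,S)\ge(1-\eta)k$.
- (No) Every set $S$ of $k$ vertices has $W(S,S)\le\eta k$.

The reduction below is in the spirit of the connection between small-set expansion and $2\to p$ norms found by Barak et al. (2012). We may assume that $k$ exceeds any given constant, since smaller instances have bounded size.

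Choose rational $b_{uv}\ge0$ with $W_{uv}/4\le b_{uv}^2\le W_{uv}$. For a sign array $s\in\{-1,1\}^{n\times n}$, let $B=(s_{uv}b_{uv})$, and take the columns of $B$ as the data. Then $h(a)=\|Ba\|_p$. We let $s$ range over a four-wise independent sample space of unbiased signs, which can be listed in polynomial time (Alon, Babai, and Itai, 1986). Put $\gamma_*=k^{-1/q}$.

**Step 1** *In the Yes case, if $\eta\le1/2$, some sign array in the list gives $d(\gamma_*)\ge k/400$.*

**Proof.** Let $M$ be the $S\times S$ submatrix of $B$, and let $\mu_j$ be the eigenvalues of $M^\top M$. Then $k/8\le\sum_j\mu_j\le k$. By four-wise independence,
$$\mathbf E\sum_j\mu_j^2\le\sum_{u\in S}\Big(\sum_{v\in S}b_{uv}^2\Big)^2+\sum_{v\in S}\Big(\sum_{u\in S}b_{uv}^2\Big)^2\le2k .$$
For an array with $\sum_j\mu_j^2\le2k$, the Cauchy–Schwarz inequality gives
$$\sum_j\frac{\mu_j}{\mu_j+1}\ge\frac{(k/8)^2}{3k}=\frac k{192}.$$
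The left-hand side is the sum in (2) for the columns of $M$, with uniform weights and scale $k^{-1/2}$. By Theorem 3 and Lemma 6, for large $k$ there is a set of at least $k/400$ columns such that $\|Ma\|_2\ge k^{-1/2}\|a\|_1$ for all $a$ supported on it. For these $a$,
$$\|Ba\|_p\ge\|Ma\|_p\ge k^{1/p-1/2}\|Ma\|_2\ge\gamma_*\|a\|_1 .$$

**Step 2** *For every $r\ge4$ there is an $\eta>0$, depending only on $r$ and $q$, such that in the No case every sign array gives $d(\gamma_*/r)<k/r$.*

**Proof.** Choose $\zeta>0$ with $8r^2\zeta^{1-2/p}<1$. This is possible because $p>2$. Let $S$ be any set of $m=\lceil k/r\rceil$ columns. We show that it is not $\gamma_*/r$-shattered.

Put $\ell_u=W(\{u\},S)$, so that $\sum_u\ell_u=m$. If $|T|\le m$, then $|S\cup T|\le k$, and hence $\sum_{u\in T}\ell_u\le\eta k$. Let $T_0$ consist of the $\lfloor m/2\rfloor$ rows with the largest $\ell_u$. It follows that
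$$\ell_u\le2\eta k/m\le2\eta r\qquad\text{for }u\notin T_0 .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the subspace where $(Ba)_u=0$ for all $u\in T_0$. Then $\mathrm{tr}\,\Pi\ge m/2$. Let $a=\Pi\xi$, where $\xi$ is a standard Gaussian vector. We have
$$\mathbf E\|a\|_1=\sqrt{2/\pi}\sum_{v\in S}\sqrt{\Pi_{vv}}\ge\frac m{\sqrt{2\pi}} .$$
Since $\|\Pi\xi\|_1$ is a $\sqrt m$-Lipschitz function of $\xi$, Gaussian concentration gives
$$\mathbf P\{\|a\|_1\le m/4\}\le e^{-m/100}. \tag{12}$$

Each $(Ba)_u$ is a centered Gaussian variable with variance at most $\ell_u$. Hence $\mathbf P\{\|Ba\|_2^2\le2m\}\ge1/2$ and $\mathbf P\{|(Ba)_u|>\zeta\}\le3\ell_u^2/\zeta^4$. Under a centered Gaussian measure, a symmetric slab and a symmetric convex set are nonnegatively correlated (Khatri, 1967; Šidák, 1967). Applying this to one slab at a time, for sufficiently small $\eta$ we obtain
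$$\mathbf P\{\|Ba\|_2^2\le2m,\ \|Ba\|_\infty\le\zeta\}\ge\frac12\prod_{u\notin T_0}\Big(1-\frac{3\ell_u^2}{\zeta^4}\Big)\ge\frac12e^{-12\eta rm/\zeta^4}\ge\frac12e^{-m/200}.$$
For large $m$ this exceeds the bound in (12). So some $a$ satisfies $\|a\|_1>m/4$, $\|Ba\|_2^2\le2m$ and $\|Ba\|_\infty\le\zeta$. For this $a$,
$$\frac{\|Ba\|_p}{\|a\|_1}\le\frac{\zeta^{1-2/p}(2m)^{1/p}}{m/4}\le8r\,\zeta^{1-2/p}\gamma_*<\frac{\gamma_*}r .$$
By Lemma 6, $S$ is not $\gamma_*/r$-shattered.

To finish, suppose that an algorithm achieves (3) with constant $C$. Take $r=500C^2$, and take $\eta\le1/2$ as in Step 2. Run the algorithm for every sign array in the list, at a rational scale $\gamma\in[\gamma_*/(2C),\gamma_*/C]$. In the Yes case some output is at least $k/(400C)$. In the No case every output is at most $k/(500C)+C$. For large $k$ this distinguishes the two cases. □
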